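\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\mr}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Planted clique hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{On the computational price of out-of-sample prediction\\ under an $\ell_1$ constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
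In linear regression with an $\ell_1$-bounded coefficient vector, the in-sample minimax risk can be
approached within a logarithmic factor in polynomial time, whatever the correlations of the $p$
covariates. We determine what remains of this fact when predictions are required at other points,
or when the coefficients themselves are to be estimated. For all training and test designs, we give a
polynomial-time estimator whose risk is at most of order $\sqrt{\log p}$ times the geometric mean of
the minimax risk and the minimax risk of linear estimators. Under the planted clique hypothesis, no
polynomial-time method improves on the geometric mean by a polynomial factor. There is thus a
polynomial gap between statistics and computation, with a sharp exponent, in a model with Gaussian
noise, quadratic loss and a convex parameter set. For instance, with an orthogonal training design, the
minimax rate can be $n^{-1/2}$ while the best rate in polynomial time is $n^{-1/4}$. We also bound the
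gap by a measure of the correlations of the training design, and show that the Lasso can be
inconsistent for all tuning parameters where the new estimator is consistent.
\end{abstract}

\section{Introduction}

Correlations between covariates do little harm to $\ell_1$ methods as long as accuracy is measured
on the training points and the benchmark is the minimax risk over an $\ell_1$ ball. Dalalyan, Hebiri
and Lederer \cite{DHL} proved a risk bound for the Lasso that holds for every design and improves
as the covariates come closer to a subspace of small dimension. Zhang \cite{Zhang} showed that, for every
design, a polynomial-time estimator attains the minimax risk of that design within a factor
$O(\log p)$; a recent preprint \cite{PNN} lowers this factor to $O((\log p/\log\log p)^{1/3})$. Predictions,
however, are usually wanted at new points. The conclusion of \cite{DHL} suggests that the geometry of
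the design should also guide the tuning of the Lasso in this \emph{transductive} setting. We address the
question behind that suggestion: how close to the best possible out-of-sample accuracy can a
tractable method come, when nothing is assumed about the designs?

We observe
\begin{equation}\label{model}
y=X\beta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\qquad \|\beta^*\|_1\le R,
\end{equation}
where $X=(x^1,\dots,x^p)\in\mr^{n\times p}$ is a deterministic training design and $\sigma,R>0$ are
known. We are also given a nonzero test design $Z=(z^1,\dots,z^p)\in\mr^{m\times p}$, whose rows are
the points at which to predict. An estimator is a possibly randomized map $y\mapsto\hat f\in\mr^m$. It
need not have the form $Z\hat\beta$. Its risk, the minimax risk and the linear minimax risk are
\[
\cR(\hat f)=\sup_{\|\beta^*\|_1\le R}\frac1m\E\|\hat f-Z\beta^*\|_2^2,\qquad
\cM=\inf_{\hat f}\cR(\hat f),\qquad \cL=\min_{A\in\mr^{m\times n}}\cR(Ay).
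\]
All three refer to the given pair $(X,Z)$. The choice $Z=X$ is in-sample prediction, and
$Z=\sqrt p\,I_p$ is estimation of $\beta^*$ in squared Euclidean norm. Since $X$ and $Z$ are arbitrary,
the model also covers every linear inverse problem with Euclidean loss over a symmetric polytope given
by its vertices.

The linear minimax risk is the value of a convex program,
\begin{equation}\label{linear}
\cL=\frac1m\min_{A}\Big\{\sigma^2\|A\|_F^2+R^2\max_{j}\|z^j-Ax^j\|_2^2\Big\},
\end{equation}
so it is attainable in polynomial time. It can exceed $\cM$ by a power of $n$ \cite{DLM}, which is
the reason for using nonlinear methods. This paper makes four contributions.

\begin{enumerate}
\item For every $(X,Z)$, an estimator computed by convex programming has risk at most
\[
C\sqrt{\cL\,\cM\,\log(2p)}
\]
(Theorem~\ref{thm:upper}). On a logarithmic scale, at least half of the distance between linear
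methods and the best method can therefore always be covered efficiently.

\item In general, no more than half can be covered. Under the planted clique hypothesis, no
polynomial-time estimator attains $\cL^{\theta}\cM^{1-\theta}$ up to logarithms for any $\theta<1/2$
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). This holds for prediction from an orthogonal
training design, and also for estimation of $\beta^*$. In particular, Zhang's theorem has no
counterpart for either problem. We know of no earlier polynomial gap between statistics and
computation for an $\ell_1$ ball under quadratic loss.

\item The correlation measure $\rho_T$ of \cite{DHL} controls the size of the gap. It defines an
effective dimension $d$ of the training design, and for every test design our estimator is within
$C\sqrt{d\log(2p)}$ of minimax (Theorem~\ref{thm:rho} and Corollary~\ref{cor:rho}). Under the same
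hypothesis, the power of $d$ is optimal.

\item A better tuning parameter does not give the Lasso these guarantees. It can lose the full factor
$d$, up to a logarithm, even when its tuning parameter is chosen by an oracle
(Proposition~\ref{prop:lasso}).
\end{enumerate}

The planted clique hypothesis is used only in Section~\ref{sec:hard}. All other results are
unconditional.

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, $e_j$ for the $j$th canonical basis vector and $\one_S$ for the indicator
vector of a set $S$. For a matrix $A$, we denote by $\|A\|_F$ its Frobenius norm and by $\|A\|_{\max}$ its
largest entry in absolute value. The sum and the maximum of the Euclidean norms of its rows are
$\|A\|_{2,1}$ and $\|A\|_{2,\infty}$. For $T\subset[p]$, let $\Pi_T$ be the orthogonal projector onto the
span of $\{x^j:j\in T\}$, with $\Pi_\emptyset=0$. As in \cite{DHL}, we set
\[
\rho_T=n^{-1/2}\max_{j\in[p]}\|(I_n-\Pi_T)x^j\|_2 .
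\]
The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

\subsection{Outline of the paper}
Section~\ref{sec:upper} defines the estimator and states the geometric mean bound.
Section~\ref{sec:rho} expresses this bound through the correlations of the training design.
Sections~\ref{sec:lasso} and~\ref{sec:hard} contain the lower bounds, first for the Lasso and then for all
polynomial-time methods. Earlier work is discussed in Section~\ref{sec:discussion} and open questions in
Section~\ref{sec:conclusion}. The proofs are in Section~\ref{sec:proofs}.

\section{A geometric mean bound for arbitrary designs}\label{sec:upper}

The bounds of \cite{DHL} rest on a splitting of the noise. One part, $\Pi_T\xi$, is small because it has few
dimensions. The other is controlled through the duality between $\ell_1$ and $\ell_\infty$. Out of
sample, we apply a splitting of this kind to the loss, and we add a third part that is handled by the
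constraint alone.

\begin{definition}
Let $\Theta\in\mr^{n\times n}$ be positive semidefinite, $H\in\mr^{p\times n}$ and $\Xi\in\mr^{p\times p}$.
The triple $(\Theta,H,\Xi)$ is \emph{admissible} if
\begin{equation}\label{adm}
\frac1m\|Z\delta\|_2^2\le\delta^\top\big(X^\top\Theta X+HX+\Xi\big)\delta\qquad\text{for all }\delta\in\mr^p.
\end{equation}
Its cost is
$\cost(\Theta,H,\Xi)=\sigma^2\tr\Theta+\sigma R\sqrt{2\log(2p)}\,\|H\|_{2,\infty}+R^2\|\Xi\|_{\max}$.
\end{definition}

To an admissible triple we attach the estimator
\begin{equation}\label{est}
\hat\beta\in\argmin_{\|\beta\|_1\le R}
\Big\{(y-X\beta)^\top\Theta(y-X\beta)+R\,\|H(y-X\beta)\|_\infty\Big\}.
\end{equation}
The criterion combines weighted least squares with a term resembling the Dantzig selector \cite{CT}.
The estimator is a variant of the polyhedral estimates of Juditsky and Nemirovski \cite{JN20,JN24}.

\begin{proposition}\label{prop:cost}
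For every admissible triple, the estimator \eqref{est} satisfies
$\cR(Z\hat\beta)\le4\cost(\Theta,H,\Xi)$.
\end{proposition}

\begin{example}[In-sample prediction]
If $Z=X$, the triple $\Theta=\Pi_T/n$, $H=X^\top(I_n-\Pi_T)/n$, $\Xi=0$ is admissible for each $T$. Its
cost is $\sigma^2\rk(\Pi_T)/n+\sigma R\rho_T\sqrt{2\log(2p)/n}$, which is the rate of \cite[Theorem 4]{DHL}.
\end{example}

Condition \eqref{adm} is a linear matrix inequality and the cost is convex. A triple of least cost
is therefore found by semidefinite programming, before $y$ is seen. The main result of this section
compares that least cost with the minimax risk.

\begin{theorem}\label{thm:upper}
Let $\hat\beta$ be the estimator \eqref{est} built on an admissible triple of least cost. For all
$X$, $Z$, $\sigma$ and $R$,
\[
\cR(Z\hat\beta)\le C\sqrt{\cL\,\cM\,\log(2p)}.
\]
\end{theorem}

The estimator uses no knowledge of $\cM$, and no relation between $X$ and $Z$ is required. Taking
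$A=0$ in \eqref{linear} gives the following consequence.

\begin{corollary}\label{cor:sqrt}
If $\|z^j\|_2^2\le m$ for all $j$, then $\cR(Z\hat\beta)\le CR\sqrt{\cM\log(2p)}$.
\end{corollary}

The condition holds for test points with entries in $[-1,1]$, and for estimation of $\beta^*$. Thus,
for fixed $R$ and $p$ polynomial in $n$, whenever some method attains the rate $n^{-a}$, a
polynomial-time method attains $n^{-a/2}\sqrt{\log n}$.

\begin{remark}[Numerical accuracy]
Neither program has to be solved exactly. An error $\eta$ in the two objective values adds at most $6\eta$ to
the risk bound. For rational inputs, both programs can be solved to this accuracy in time polynomial in the input
length and in $\log(1/\eta)$. By Lemma~\ref{lem:prior} and \eqref{positive} below, $\log(1/\cM)$ is at most
polynomial in the input length. Theorem~\ref{thm:upper} therefore holds for an estimator that runs in
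polynomial time.
\end{remark}

\section{Bounds in terms of the correlations of the training design}\label{sec:rho}

By Theorem~\ref{thm:upper}, the factor lost to computation is at most of order
$\sqrt{(\cL/\cM)\log(2p)}$. We now bound the ratio $\cL/\cM$. Define the effective dimension of the
training design as
\begin{equation}\label{dim}
d=\max\Big\{1,\ \min_{T\subset[p]}\Big(|T|+\frac{R\sqrt n}{\sigma}\,\rho_T\Big)\Big\}.
\end{equation}
Up to a logarithm, $\sigma^2d/n$ is the in-sample rate of \cite{DHL} optimized over $T$.

\begin{theorem}\label{thm:rho}
For all $X$, $Z$, $\sigma$ and $R$, we have $\cL\le C\min\{d,\rk(Z)\}\,\cM$.
\end{theorem}

\begin{corollary}\label{cor:rho}
The estimator of Theorem~\ref{thm:upper} satisfies
\[
\cR(Z\hat\beta)\le C\sqrt{\min\{d,\rk(Z)\}\log(2p)}\;\cM .
\]
\end{corollary}

The set $T$ enters the bound but not the estimator, so no search over subsets is needed. Suppose
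that $\sigma=R=1$ and $\|x^j\|_2^2\le n$ for all $j$. The choice $T=\emptyset$ gives $d\le\sqrt n$, and
the factor in Corollary~\ref{cor:rho} is at most $Cn^{1/4}\sqrt{\log(2p)}$. Correlations reduce it. For the
design $X=(\one_{i\ge j})_{i,j\in[n]}$ of total variation denoising, a regular grid $T$ has
$\rho_T\le C|T|^{-1/2}$ \cite[Section 5]{DHL}, and the factor falls to $Cn^{1/6}\sqrt{\log(2n)}$. If all
covariates lie within distance one of the span of $s\ge1$ of them, it falls to $C\sqrt{s\log(2p)}$. These
statements hold for every test design.

\section{Limits of the Lasso: an example}\label{sec:lasso}

The in-sample analysis gives the Lasso an out-of-sample guarantee too, but with $d$ in place of
$\sqrt d$.

\begin{proposition}\label{prop:lassoupper}
Any minimizer $\bar\beta$ of $\|y-X\beta\|_2$ subject to $\|\beta\|_1\le R$ satisfies
$\cR(Z\bar\beta)\le Cd\sqrt{\log(2p)}\,\cM$.
\end{proposition}

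The next example shows that tuning cannot remove the factor $d$. Let $\hat\beta^{\rm Lasso}_\lambda$
minimize $\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1$.

\begin{example}\label{ex:lasso}
Let $n=p=s^2$, $\sigma=R=1$ and $X=\sqrt n\,I_n$, so that $d=\sqrt n$. Let $S=[s]$. The test design has
$m=2n$ rows, namely the rows of $X$ and $n$ copies of $\one_S^\top$. Hence
\[
\frac1m\|Z\delta\|_2^2=\frac12\|\delta\|_2^2+\frac12(\one_S^\top\delta)^2 .
\]
\end{example}

\begin{proposition}\label{prop:lasso}
In Example~\ref{ex:lasso}, the estimator of Theorem~\ref{thm:upper} has risk at most
$C\sqrt{\log(2n)/n}$. In contrast, for $\beta^*=\one_S/s$,
\[
\lim_{n\to\infty}\PP\Big(\inf_{\lambda\ge0}\frac1m\|Z(\hat\beta^{\rm Lasso}_\lambda-\beta^*)\|_2^2\ge c\Big)=1 .
\]
\end{proposition}

Here one half of the test set calls for shrinkage, while the other half adds up the $s$ small biases that
shrinkage creates. The remedy is to estimate the single direction $\one_S$ without bias. This is easy
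because $S$ can be read off the test design. In the next section the direction is hidden.

\section{Limits of all polynomial-time methods}\label{sec:hard}

A \emph{polynomial-time estimator} is a randomized algorithm that receives the rational description of
the problem, may read the binary digits of $y$, and stops after a number of steps polynomial in the length
of the description. No structure is imposed on its output.

In the planted clique model, one draws a graph on $\nu$ vertices whose edges are present independently with
probability $1/2$. One then picks a uniformly random set $K$ of $\kappa$ vertices and adds all edges inside
$K$. The set $K$ can be found efficiently when $\kappa$ is of order $\sqrt\nu$ \cite{AKS}. Hardness below this
size is a standard assumption \cite{Jerrum,BR,MW,BBH}. We need only its search version, which follows from the
usual testing version.

\begin{hypothesis}
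For each fixed $\alpha\in(0,1/2)$ and $\kappa=\lceil\nu^\alpha\rceil$, no randomized polynomial-time
algorithm recovers $K$ from the graph with probability tending to one as $\nu\to\infty$.
\end{hypothesis}

We consider three families of problems, indexed by an integer $N\ge2$. In all of them $\sigma=1$.
\begin{enumerate}
\item[(a)] \emph{Prediction from an orthogonal design.} Here $R=1$, $n=p=N^2$, $X=\sqrt n\,I_n$ and
$Z\in\{\pm1\}^{N\times p}$.
\item[(b)] \emph{Estimation of the coefficients.} Here $R=1$, $n=2N^2$, $p=N^2+N$, and $X$ is an integer
matrix of rank $p$ with $\|x^j\|_2^2\le n$ for all $j$. The loss is $\|\hat\beta-\beta^*\|_2^2$.
\item[(c)] \emph{Sparse prediction.} The designs are those of (a), but the suprema defining $\cR$ and $\cM$
are taken over the vectors with at most $s=\sqrt n$ nonzero entries.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Assume the planted clique hypothesis. There is a universal constant $C_0$ with the following property.
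Fix $\varepsilon>0$, one of the families {\rm(a)--(c)}, and a polynomial-time estimator $\hat f$. For infinitely
many $N$, the family contains a problem for which
\begin{equation}\label{gap}
\cM\le C_0\,\frac{\log^5n}{n^{1/2}}\qquad\text{and}\qquad\cR(\hat f)\ge\frac1{n^{1/4+\varepsilon}} .
\end{equation}
\end{theorem}

In (a) and (b), Corollary~\ref{cor:sqrt} gives the risk $Cn^{-1/4}\log^3n$ on every problem that
satisfies the first inequality of \eqref{gap}. The exponent $1/4$ is therefore exact. In (c), the theorem says
that the fast rate $s/n$ is attainable out of sample, up to logarithms, while polynomial-time methods
cannot improve polynomially on $s^{3/2}/n$.

In (a) and (b) we have $\cL\le1$ and $d\le\sqrt n$, and in (a) we also have $\rk(Z)\le\sqrt n$. Applying
Theorem~\ref{thm:lower} with $\varepsilon<1/4-\theta/2$ shows that the exponents in our upper bounds
are optimal.

\begin{corollary}\label{cor:sharp}
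Assume the planted clique hypothesis, and let $0\le\theta<1/2$ and $b>0$. Let $Q$ denote any one of
$\cL/\cM$, $d$ and $\rk(Z)$. No polynomial-time estimator satisfies
$\cR(\hat f)\le b\,Q^{\theta}\log^b(2p)\,\cM$ for all $X$ and $Z$.
\end{corollary}

The construction behind Theorem~\ref{thm:lower} runs as follows. We split the vertices of the graph into three
groups. Test points are indexed by vertices $u$ of the first group, and covariates by pairs $(v,w)$ from the
other two. The entry of $Z$ is the product of the signs of the edges $uv$ and $uw$, and the edges $vw$ are
turned into observations. Without the clique, $Z$ is a restricted isometry. The clique creates a block of about
$\kappa^2$ covariates that are all equal to one on about $\kappa$ test points. Biases accumulate on this block,
as in Example~\ref{ex:lasso}. A statistician who knows the clique can remove them at little cost in variance.
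Conversely, any estimator that removes them reveals the clique.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to linear and polyhedral estimates}

For a single linear functional and a convex parameter set, Donoho \cite{Donoho94} proved that affine
estimators are minimax within a constant. Applied to each coordinate, his theorem gives the bound
$\cL\le C\rk(Z)\cM$, so only the bound in terms of $d$ is new in Theorem~\ref{thm:rho}. Juditsky and
Nemirovski \cite{JN18} proved that linear estimators are minimax within a logarithm, for all $X$ and $Z$, on a
class of sets that includes the $\ell_q$ balls with $q\ge2$. Our Lemma~\ref{lem:prior} is the Gaussian prior
argument familiar from that literature. For the $\ell_1$ ball, nearly optimal nonlinear procedures are known when
the problem can be almost diagonalized \cite{Donoho95,JN20}. Neykov \cite{Neykov} treats general symmetric norm
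balls under direct observation, together with regression under conditions on the design.

Polyhedral estimates, the idea of choosing their contrasts by convex optimization, and the coordinatewise
treatment of a quadratic form over an $\ell_1$ ball are due to Juditsky and Nemirovski \cite{JN20,JN24}.
Proposition~\ref{prop:cost} follows their approach. What Theorem~\ref{thm:upper} adds is a comparison with the
minimax risk for all $X$ and $Z$, which replaces the factor $\cL/\cM$ of linear methods by its square root.
Theorem~\ref{thm:lower} shows that, under the planted clique hypothesis, no efficient choice of contrasts is nearly
minimax on the $\ell_1$ ball for all $X$ and $Z$.

Transductive versions of the Lasso are studied in \cite{AH,BDGP}, under conditions that tie the test design to the
training design. Pathak and Ma \cite{PM} show that the Lasso can be suboptimal for estimation, and determine
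the worst minimax risk over a class of designs. Our benchmark is the minimax risk of each individual pair of
designs.

\subsection{Relation to earlier computational lower bounds}

The example of \cite[Section 4]{DHL} and the results of Zhang, Wainwright and Jordan \cite{ZWJ14,ZWJ17}
concern in-sample prediction over sparse vectors, which form a nonconvex set. They apply, respectively, to the
Lasso, to polynomial-time estimators with sparse output, and to separable penalties. Closer to our work, Ma and Wu
\cite{MW} deduced from the planted clique hypothesis that the difficulty of minimax estimation can depend on the
loss. Their parameter set of sparse matrices is nonconvex, and their hard losses are non-Euclidean Schatten norms. We
borrow their conversion of edges into Gaussian variables, in the rejection sampling form of \cite{BBH}.

Planted cliques have also been used to show that restricted isometries are hard to certify \cite{KZ,WBP}. For
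that purpose it is enough to violate the isometry by a bounded factor, whereas a polynomial gap in risk needs a
polynomial violation. We obtain one from products of edge signs. Such products appear, for a different
purpose, in the parity tensor of Frieze and Kannan \cite{FK}. Bhattiprolu \cite{Bhat} recently proved that the
$L_1\to L_2$ distortion of a subspace is NP-hard to approximate. Hardness of evaluating such a quantity does not
by itself make estimation hard. When $\sigma=0$, the minimax risk of estimation is governed by the distortion of
$\ker X$, yet any $\beta$ in the ball with $X\beta=y$ is minimax within a factor of four.

\section{Conclusions}\label{sec:conclusion}

On the $\ell_1$ ball, in-sample prediction and out-of-sample prediction have different computational limits. The
first can be done almost optimally for every design. For the second, and for estimation, the guarantee available in
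polynomial time is the geometric mean of the linear and the unrestricted minimax risks, and the planted clique
hypothesis rules out a better exponent. The correlations of the training design, as measured by $\rho_T$, bound
this price uniformly over test designs.

Several questions remain. We have assumed that $R$ and $\sigma$ are known, and an adaptive version of
Theorem~\ref{thm:upper} would be useful. The price is polynomial on the $\ell_q$ ball for $q=1$ and at most
logarithmic for $q\ge2$, and we do not know its value in between. Finally, our hard problems become easy if
unlimited computation on $(X,Z)$ is allowed before $y$ is observed. We do not know whether a polynomial gap
survives such preprocessing.

\section{Proofs}\label{sec:proofs}

We repeatedly use the bound $\E\max_{j\in[p]}|g_j|\le\sqrt{2\log(2p)}$, valid for centered Gaussian variables
$g_j$ of variance at most one.

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
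Let $\Psi(r)=r^\top\Theta r+R\|Hr\|_\infty$, $\delta=\hat\beta-\beta^*$ and $\hat r=y-X\hat\beta$. Then
$\|\delta\|_1\le2R$, $X\delta=\xi-\hat r$ and $\Psi(\hat r)\le\Psi(\xi)$. By \eqref{adm},
\begin{align*}
\frac1m\|Z\delta\|_2^2
&\le(\xi-\hat r)^\top\Theta(\xi-\hat r)+2R\|H(\xi-\hat r)\|_\infty+4R^2\|\Xi\|_{\max}\\
&\le2\Psi(\xi)+2\Psi(\hat r)+4R^2\|\Xi\|_{\max}\le4\Psi(\xi)+4R^2\|\Xi\|_{\max}.
\end{align*}
Finally, $\E\Psi(\xi)\le\sigma^2\tr\Theta+\sigma R\sqrt{2\log(2p)}\,\|H\|_{2,\infty}$.
\end{proof}

From here through the proof of Proposition~\ref{prop:lassoupper}, we work in normalized units. We replace
$(y,\beta^*,X,Z)$ by $(y/\sigma,\ \beta^*/R,\ RX/\sigma,\ RZ/\sqrt m)$, and $(\Theta,H,\Xi)$ by
$(\sigma^2\Theta,\ \sigma RH,\ R^2\Xi)$. Risks and costs are unchanged. We now have $\sigma=R=1$, and the
factor $1/m$ disappears from the loss, from \eqref{linear} and from \eqref{adm}. If $T$ attains the minimum in
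\eqref{dim}, then
\begin{equation}\label{dT}
|T|\le d\qquad\text{and}\qquad\max_j\|(I_n-\Pi_T)x^j\|_2\le d .
\end{equation}
For a matrix $U$ with $p$ rows and any number of columns, set
\[
\Phi(U)=\min_{A\in\mr^{m\times n}}\big\{\|A\|_F^2+\|(Z-AX)U\|_F^2\big\},\qquad
G=\sup_{\|U\|_{2,1}\le1}\Phi(U).
\]
Clearly $\Phi(tU)\le t^2\Phi(U)$ for $t\ge1$. Moreover,
\begin{equation}\label{positive}
G\ge\max_j\Phi(e_j)=\max_j\frac{\|z^j\|_2^2}{1+\|x^j\|_2^2}>0 .
\end{equation}
The minimax risk enters our upper bounds only through the following lemma.

\begin{lemma}\label{lem:prior}
$G\le C\cM$.
\end{lemma}

\begin{proof}
Let $\|U\|_{2,1}\le1$. Draw $\beta^*=Ug/24$, where $g$ is a standard Gaussian vector independent of $\xi$. Then
$\E\|\beta^*\|_1\le1/24$, so $\PP(\|\beta^*\|_1>1)\le1/24$. Given $y$, the vector $Z\beta^*$ is Gaussian. Its
mean is linear in $y$, and its covariance $\Gamma$ is deterministic, with
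\[
\tr\Gamma=\min_A\E\|Ay-Z\beta^*\|_2^2=\Phi(U/24)\ge\Phi(U)/24^2 .
\]
Let $\hat f$ be any estimator and $W=\|\hat f-Z\beta^*\|_2^2$. Given $y$ and $\hat f$, the error has a law
$\mathcal N(a,\Gamma)$ for some vector $a$. Hence $W$ has conditional mean $w=\tr\Gamma+\|a\|_2^2$ and conditional
variance $2\tr(\Gamma^2)+4a^\top\Gamma a\le2w^2$. The Paley--Zygmund inequality gives
$\PP(W\ge\frac12\tr\Gamma)\ge1/12$. Therefore
\[
\cR(\hat f)\ge\E\big[W\,\one_{\|\beta^*\|_1\le1}\big]\ge\Big(\frac1{12}-\frac1{24}\Big)\frac{\tr\Gamma}2
\ge\frac{\Phi(U)}{48\cdot24^2}.\qedhere
\]
\end{proof}

Each Gaussian prior has its own good linear estimator. The next lemma produces a single linear estimator whose
bias is controlled at every vertex of the ball, after multiplication by a matrix that we are free to choose.

\begin{lemma}\label{lem:key}
For every matrix $D$ with $m$ columns, there is $A\in\mr^{m\times n}$ such that
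\[
\|A\|_F\le\sqrt G\qquad\text{and}\qquad\max_j\|D(z^j-Ax^j)\|_2\le\sqrt G\,\|D\|_F .
\]
In particular, for every $v\in\mr^m$ there are $h\in\mr^n$ and $\zeta\in\mr^p$ with
\begin{equation}\label{functional}
Z^\top v=X^\top h+\zeta,\qquad\|h\|_2\le\sqrt G\,\|v\|_2,\qquad\|\zeta\|_\infty\le\sqrt G\,\|v\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ have $\ell$ rows, and let $U$ range over the $p\times\ell$ matrices with $\|U\|_{2,1}\le1$. The function
$F(A,U)=\tr\big(D(Z-AX)U\big)$ is affine in each argument, and
$\max_UF(A,U)=\max_j\|D(z^j-Ax^j)\|_2$. For fixed $U$, the matrix $A$ that attains $\Phi(U)$ satisfies
$\|A\|_F\le\sqrt G$ and
\[
F(A,U)\le\|D\|_F\,\|(Z-AX)U\|_F\le\sqrt G\,\|D\|_F .
\]
The minimax theorem for compact convex sets now yields
\[
\min_{\|A\|_F\le\sqrt G}\ \max_UF(A,U)=\max_U\ \min_{\|A\|_F\le\sqrt G}F(A,U)\le\sqrt G\,\|D\|_F .
\]
To obtain \eqref{functional}, take $D=v^\top$ and $h=A^\top v$.
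\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Lambda=\sqrt{G\cL}$. By Proposition~\ref{prop:cost} and Lemma~\ref{lem:prior}, it suffices to exhibit an
admissible triple of cost at most $C\Lambda\sqrt{\log(2p)}$.

Let $A_0$ attain the minimum in \eqref{linear}, and set $v^j=z^j-A_0x^j$. Then $\|A_0\|_F^2\le\cL$ and
$\|v^j\|_2^2\le\cL$. Applying \eqref{functional} to each $v^j$ gives
\[
Z^\top v^j=X^\top h_j+\zeta_j,\qquad\|h_j\|_2\le\Lambda,\qquad\|\zeta_j\|_\infty\le\Lambda .
\]
Next we apply Lemma~\ref{lem:key} with $D=A_0^\top$. It gives a matrix $A_1$ with $\|A_1\|_F^2\le G$ such that the
vectors $h_j'=A_0^\top(z^j-A_1x^j)$ satisfy $\|h_j'\|_2\le\Lambda$. For every $\delta\in\mr^p$,
\begin{align*}
\|Z\delta\|_2^2
&=\langle(Z-A_0X)\delta,Z\delta\rangle+\langle A_0X\delta,(Z-A_1X)\delta\rangle
+\langle A_0X\delta,A_1X\delta\rangle\\
&=\sum_j\delta_j\,\zeta_j^\top\delta+\sum_j\delta_j\,(h_j+h_j')^\top X\delta
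+\langle A_0X\delta,A_1X\delta\rangle .
\end{align*}
Let $\Xi$ have rows $\zeta_j^\top$, let $H$ have rows $(h_j+h_j')^\top$, and let
\[
\Theta=\frac12\Big(t\,A_0^\top A_0+\frac1t\,A_1^\top A_1\Big),\qquad t=\sqrt{G/\cL}.
\]
Since $\langle A_0X\delta,A_1X\delta\rangle\le\delta^\top X^\top\Theta X\delta$, this triple is admissible. It
satisfies $\tr\Theta\le\Lambda$, $\|H\|_{2,\infty}\le2\Lambda$ and $\|\Xi\|_{\max}\le\Lambda$. Its cost is thus at
most $2\Lambda\big(1+\sqrt{2\log(2p)}\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Apply Lemma~\ref{lem:key} with $D$ the orthogonal projector onto the range of $Z$, and insert the matrix $DA$ into
\eqref{linear}. This gives $\cL\le(1+\rk Z)\,G$. By Lemma~\ref{lem:prior}, it remains to prove that $\cL\le CdG$.

Let $k=\lceil4d\rceil$. For a list $J=(j_1,\dots,j_\ell)$ of indices, with repetitions allowed, put
\[
U_J=\frac1k(e_{j_1},\dots,e_{j_\ell}),\qquad S_J=I_n+\frac1{k^2}\sum_{i=1}^\ell x^{j_i}(x^{j_i})^\top .
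\]
If $\ell\le2k$, then $\|U_J\|_{2,1}\le2$, and so $\Phi(U_J)\le4G$.

We first use the exchange argument of optimal design \cite{Fedorov}. Let $J_0$ maximize $\det S_J$ among lists of
length $k$. We claim that
\begin{equation}\label{leverage}
(x^j)^\top S_{J_0}^{-1}x^j\le k^2\qquad\text{for all }j\in[p].
\end{equation}
Fix $j$, let $J=(J_0,j)$, and set $a_i=k^{-2}(x^{j_i})^\top S_J^{-1}x^{j_i}$ for $i\in[k+1]$. Deleting the $i$th
entry of $J$ multiplies $\det S_J$ by $1-a_i$. The choice of $J_0$ therefore forces $a_{k+1}=\min_ia_i$. In the
semidefinite order, $I_n-S_J^{-1}$ is bounded above both by $I_n$ and by $S_J-I_n$. Using \eqref{dT}, we get
\[
\sum_{i=1}^{k+1}a_i=\tr(I_n-S_J^{-1})\le\tr\Pi_T+\tr\big((I_n-\Pi_T)(S_J-I_n)\big)
\le d+\frac{(k+1)d^2}{k^2}\le\frac{k+1}2 .
\]
Hence $a_{k+1}\le1/2$. By the Sherman--Morrison formula,
$k^{-2}(x^j)^\top S_{J_0}^{-1}x^j=a_{k+1}/(1-a_{k+1})\le1$. This proves \eqref{leverage}, which also holds for every
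list that extends $J_0$.

We now extend the list greedily. For $t=0,\dots,k-1$, let $A_t$ attain $\Phi(U_{J_t})$. Choose $j$ to maximize
$\|z^j-A_tx^j\|_2$, call the maximum $\eta_t$, and set $J_{t+1}=(J_t,j)$. At $A=A_t+B$, the objective that defines
$\Phi(U_{J_{t+1}})$ equals
\[
\Phi(U_{J_t})+\|BS_{J_t}^{1/2}\|_F^2+k^{-2}\|z^j-A_tx^j-Bx^j\|_2^2 .
\]
By \eqref{leverage}, $\|BS_{J_t}^{1/2}\|_F\ge\|Bx^j\|_2/k$. The last two terms thus add up to at least
$\eta_t^2/(2k^2)$, whatever $B$ is. Summing over $t$, we find
\[
\sum_{t=0}^{k-1}\eta_t^2\le2k^2\,\Phi(U_{J_k})\le8k^2G .
\]
Some $t$ therefore has $\eta_t^2\le8kG$. For this $t$ we also have $\|A_t\|_F^2\le\Phi(U_{J_t})\le4G$. Inserting $A_t$
into \eqref{linear} gives $\cL\le(8k+4)G\le44\,dG$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lassoupper}]
Let $\delta=\bar\beta-\beta^*$, so that $\|\delta\|_1\le2$. We split the noise as in \cite{DHL}. The optimality of
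$\bar\beta$ over a convex set gives
\[
\|X\delta\|_2^2\le\xi^\top X\delta
\le\tfrac12\|\Pi_T\xi\|_2^2+\tfrac12\|X\delta\|_2^2+2\|X^\top(I_n-\Pi_T)\xi\|_\infty .
\]
By \eqref{dT}, $\E\|X\delta\|_2^2\le d+4d\sqrt{2\log(2p)}$. On the other hand, \eqref{functional} implies
$\|Z\delta\|_2\le\sqrt G\,(\|X\delta\|_2+\|\delta\|_1)$. We square, take expectations and apply
Lemma~\ref{lem:prior}.
\end{proof}

We now return to the original units.

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
The triple $\Theta=\one_S\one_S^\top/(2n)$, $H=I_n/(2\sqrt n)$, $\Xi=0$ is admissible. Its cost is
$(1+\sqrt{2\log(2n)})/(2\sqrt n)$, so the first claim follows from Proposition~\ref{prop:cost}.

The vector $\sqrt n\,\hat\beta^{\rm Lasso}_\lambda$ is obtained by soft thresholding $y=\one_S+\xi$ at the level
$\sqrt n\,\lambda$. If this level is at most $2$, then
\[
\|\hat\beta^{\rm Lasso}_\lambda-\beta^*\|_2^2\ge\frac1n\sum_{j\notin S}(|\xi_j|-2)_+^2 .
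\]
If it is at least $2$, then
\[
\one_S^\top(\beta^*-\hat\beta^{\rm Lasso}_\lambda)\ge1-\frac1s\sum_{j\in S}(\xi_j-1)_+ .
\]
Neither right-hand side depends on $\lambda$. By the law of large numbers, both converge in probability to positive
constants.
\end{proof}

The last proof uses the restricted isometry theorem for bounded orthonormal systems, which goes back to \cite{RV}.
We need the following case of \cite[Theorem 12.31]{FR}. \emph{Let $Z^0\in\{\pm1\}^{N\times p}$ have independent and
identically distributed rows whose second moment matrix is $I_p$. If $N\ge Cr\log^4p$, then, with probability at least
$1-p^{-\log^3p}$, every vector $\delta$ with at most $r$ nonzero entries satisfies
$\|Z^0\delta\|_2^2\le\frac32N\|\delta\|_2^2$.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\varepsilon<1/2$. Suppose that, for all large $N$, a polynomial-time estimator has risk at most
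$n^{-1/4-\varepsilon}$ on every problem of the family that satisfies the first inequality of \eqref{gap}. The constant
$C_0$ is fixed in Step 2. Choose $\alpha$ with $1/2-\varepsilon/5<\alpha<1/2$. We will use the estimator to recover a
planted clique $K$ of size $\kappa=\lceil\nu^\alpha\rceil$. Below, ``with high probability'' means with probability
tending to one as $\nu\to\infty$.

\medskip\noindent\emph{Step 1: the designs.}
Let $N=\lfloor\nu/3\rfloor$, and fix disjoint vertex sets $V_0,V_1,V_2$ of size $N$. Put $K_i=K\cap V_i$ and
$\kappa_i=|K_i|$. With high probability, $\kappa/4\le\kappa_i\le\kappa/2$ for each $i$. Note also that
$\kappa^2=o(N)$.

Let $s_{uv}=1$ if $uv$ is an edge and $s_{uv}=-1$ otherwise. Define the $N\times N^2$ matrix
\[
Z_{u,(v,w)}=s_{uv}\,s_{uw},\qquad u\in V_0,\quad(v,w)\in V_1\times V_2 .
\]
For the families (a) and (c), we take this test design and $X=NI_{N^2}$. For the family (b), we write the coefficient
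vector as $(\beta,\gamma)\in\mr^{N^2}\times\mr^N$, put $q=\lfloor\sqrt N\rfloor$, and take
\[
X=\begin{pmatrix}NI_{N^2}&0\\-qZ&NI_N\\0&0\end{pmatrix},
\]
with $N^2-N$ zero rows. This integer matrix has full column rank, and its squared column norms are at most
$N^2+q^2N\le n$. In every case, $y=N\beta+\xi$ denotes the first $N^2$ observations. In case (b), the next $N$
observations are $y'=N\gamma-qZ\beta+\xi'$.

\medskip\noindent\emph{Step 2: the minimax risk is small.}
Let $Z^0$ be defined like $Z$, but from the graph before the clique is planted. Its rows are independent and
identically distributed, with second moment matrix $I_{N^2}$. With high probability, the conclusion of the restricted
isometry theorem holds with $r=\lfloor cN/\log^4N\rfloor$. Cut an arbitrary vector $\delta$ into blocks of $r$
coordinates, in decreasing order of absolute value. The Euclidean norms of the blocks sum to at most
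$\|\delta\|_2+\|\delta\|_1/\sqrt r$. Hence, with high probability,
\begin{equation}\label{rip}
\|Z^0\delta\|_2^2\le3N\|\delta\|_2^2+C\log^4N\,\|\delta\|_1^2\qquad\text{for all }\delta\in\mr^{N^2}.
\end{equation}

Fix a graph and a clique for which \eqref{rip} holds. The minimax risk of the resulting problem is an infimum over all
functions of the observations. We may thus bound it with an estimator that uses $K$.

Let $\beta$ be an arbitrary parameter, and let $\bar\beta$ be a point closest to $y/N$ in the unit $\ell_1$ ball in
cases (a) and (b), or in the set of $N$-sparse vectors in case (c). Put $\delta=\bar\beta-\beta$. In each case,
$\|\delta\|_2^2\le2\|\xi\|_\infty\|\delta\|_1/N$. In the first two cases $\|\delta\|_1\le2$, and in the third
$\|\delta\|_1\le\sqrt{2N}\|\delta\|_2$. Since $\E\|\xi\|_\infty^2\le C\log N$, it follows that
\begin{equation}\label{pilot}
N\,\E\|\delta\|_2^2+\E\|\delta\|_1^2\le C\log N .
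\end{equation}
Let $J=(V_1\setminus K)\times(V_2\setminus K)$. Its complement in $V_1\times V_2$ has at most $\kappa N$ elements.
Define
\[
\tilde f_u=\begin{cases}
(Z\bar\beta)_u,&u\notin K_0,\\[2pt]
\sum_{j\in J}Z_{uj}\bar\beta_j+\sum_{j\notin J}Z_{uj}\,y_j/N,&u\in K_0 .
\end{cases}
\]
Planting changes only edges with both ends in $K$. Thus $Z_{uj}=Z^0_{uj}$ whenever $u\notin K_0$ or $j\in J$. Let
$\delta^J$ agree with $\delta$ on $J$ and vanish elsewhere. Then
\[
\|\tilde f-Z\beta\|_2^2\le\|Z^0\delta\|_2^2+2\|Z^0\delta^J\|_2^2
+\frac2{N^2}\sum_{u\in K_0}\Big(\sum_{j\notin J}Z_{uj}\xi_j\Big)^2 .
\]
The last term has expectation at most $2\kappa^2/N=o(1)$. By \eqref{rip} and \eqref{pilot},
\[
\E\|\tilde f-Z\beta\|_2^2\le C\log^5N
\]
for large $N$, uniformly in $\beta$. Since $m=N$, we obtain $\cM\le C\log^5N/N$ in cases (a) and (c).

In case (b), we estimate $\beta$ by $\bar\beta$ and $\gamma$ by $\tilde\gamma=(y'+q\tilde f)/N$. We have
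$\tilde\gamma-\gamma=(\xi'+q(\tilde f-Z\beta))/N$, and so
\[
\E\|\tilde\gamma-\gamma\|_2^2\le\frac{N+Cq^2\log^5N}{N^2}\le\frac{C\log^5N}N .
\]
Together with \eqref{pilot}, this gives the same bound on $\cM$. Thus, for a universal $C_0$, the problem built in
Step 1 satisfies the first inequality of \eqref{gap} with high probability.

\medskip\noindent\emph{Step 3: the observations.}
The edges between $V_1$ and $V_2$ have not been used yet. We convert them into Gaussian variables as in
\cite{MW,BBH}. Let $\mu=1/\log N$, and let $\varphi_a$ denote the density of $\mathcal N(a,1)$. Consider a pair
$(g,b)$ in which $g\sim\mathcal N(0,1)$ and the sign $b$ equals $1$ with conditional probability
$\min\{1,\varphi_\mu(g)/(2\varphi_0(g))\}$. Then $\PP(b=1)=(1-\eta)/2$, where
\[
\eta=\int(\varphi_\mu-2\varphi_0)_+\le\PP\Big(g>\frac{\log2}\mu-\frac\mu2\Big)\le e^{-c\log^2N}.
\]
Let $P_1$ and $P_{-1}$ be the laws of $g$ given $b=1$ and given $b=-1$. The density of $P_1$ is
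$\min\{2\varphi_0,\varphi_\mu\}/(1-\eta)$, so $P_1$ is within $\eta$ of $\mathcal N(\mu,1)$ in total variation. Since
$\mathcal N(0,1)=\frac{1-\eta}2P_1+\frac{1+\eta}2P_{-1}$, the mixture $\frac12(P_1+P_{-1})$ is within $\eta$ of
$\mathcal N(0,1)$.

For each $(v,w)\in V_1\times V_2$, we draw $y_{(v,w)}$ independently from $P_{s_{vw}}$. To do so, we generate pairs
$(g,b)$ until $b=s_{vw}$. At most $N$ trials suffice, except with exponentially small probability. The estimator reads
only polynomially many digits, and these can be generated in polynomial time with exponentially small error in total
variation.

Given $K$ and $Z$, the signs $s_{vw}$ equal one on $K_1\times K_2$, and they are independent and uniform elsewhere. The
conditional law of $y$ is therefore within $N^2\eta+o(1)=o(1)$, in total variation, of the law of $N\beta^*+\xi$, where
\[
\beta^*=\frac\mu N\,\one_{K_1\times K_2},\qquad
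\tau:=\|\beta^*\|_1=\frac{\mu\kappa_1\kappa_2}N=o(1).
\]
For large $N$, this vector lies in the unit $\ell_1$ ball and has at most $N$ nonzero entries.

For $u\in K_0$ we have $(Z\beta^*)_u=\tau$. For $u\in V_0\setminus K_0$,
\[
(Z\beta^*)_u=\frac\mu N\Big(\sum_{v\in K_1}s_{uv}\Big)\Big(\sum_{w\in K_2}s_{uw}\Big)
\]
has second moment $\mu^2\kappa_1\kappa_2/N^2=o(1/N)$ given $K$. Hence, with high probability,
\begin{equation}\label{signal}
\|Z\beta^*-\tau\one_{K_0}\|_2\le1/2 .
\end{equation}

In cases (a) and (c), we run the estimator on $y$ and call its output $\hat f$. In case (b), we complete $y$ with
independent standard Gaussian entries. Up to $o(1)$ in total variation, the result follows the regression model with
coefficients $(\beta^*,\gamma^*)$, where $\gamma^*=qZ\beta^*/N$. By \eqref{signal},
\[
\|\gamma^*\|_1\le N^{-1/2}\|Z\beta^*\|_1\le\kappa\tau N^{-1/2}+1/2=1/2+o(1),
\]
so $(\beta^*,\gamma^*)$ lies in the unit $\ell_1$ ball. We run the estimator, take the part $\hat\gamma$ of its
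output, and set $\hat f=N\hat\gamma/q$. Then $\|\hat f-Z\beta^*\|_2^2\le4N\|\hat\gamma-\gamma^*\|_2^2$.

In all three cases, with high probability over $(K,Z)$, Step 2 and the assumed risk bound give
$\E\|\hat f-Z\beta^*\|_2^2\le4N^{1/2-2\varepsilon}$ under exactly Gaussian observations. By Markov's inequality, the
total variation bound and \eqref{signal}, we conclude that, with high probability,
\begin{equation}\label{close}
\|\hat f-\tau\one_{K_0}\|_2^2\le N^{1/2-\varepsilon}.
\end{equation}

\medskip\noindent\emph{Step 4: recovery of the clique.}
Let $\tau_0=\mu\kappa^2/(32N)$. This number is known, and $\tau\ge2\tau_0$ with high probability. Set
$\hat K_0=\{u\in V_0:\hat f_u\ge\tau_0\}$. Each vertex in the symmetric difference $\hat K_0\triangle K_0$ contributes
at least $\tau_0^2$ to the left-hand side of \eqref{close}. Consequently,
\[
\frac{|\hat K_0\triangle K_0|}{\kappa}\le\frac{N^{1/2-\varepsilon}}{\kappa\tau_0^2}
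\le CN^{5/2-5\alpha-\varepsilon}\log^2N=o(1),
\]
by the choice of $\alpha$. Every vertex of $K$ has at least $\kappa_0-1$ neighbors in $K_0$. By Hoeffding's inequality
and a union bound, with high probability every vertex outside $K$ has at most $0.6\,\kappa_0$ neighbors in $K_0$.
Replacing $K_0$ by $\hat K_0$ changes each of these counts by $o(\kappa_0)$. Hence, with high probability, $K$ is
exactly the set of vertices that have at least $\frac34|\hat K_0|$ neighbors in $\hat K_0$.

The designs, the observations and this last set are all computed from the graph in polynomial time. This contradicts
the planted clique hypothesis.
\end{proof}

\end{document}
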